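\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,mathtools,stmaryrd,bm}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\gra}{gra}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Eavg}{\mathcal{E}^{\mathrm{avg}}}
\newcommand{\lrbr}[1]{\llbracket #1 \rrbracket}

\begin{document}

\title{A Short Proof that Uniform Breakpoints are Optimal
for Piecewise McCormick Relaxations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Uniform Breakpoints for Piecewise McCormick Relaxations}
\institute{}
\maketitle

\begin{abstract}
This note concerns the placement of breakpoints in piecewise McCormick
relaxations of the equation $z=xy$. Beach, Burlacu, B\"armann, Hager and
Hildebrand proved that uniform spacing minimizes the average error width. We give
a short proof that works directly from the McCormick inequalities and needs no
optimality conditions. Subtracting the lower bounds from the upper bounds turns
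each envelope into a pyramid, and one completed square finishes the argument. The
proof also shows that the optimal grid is unique, and it applies unchanged to all
partitions into axis-parallel rectangles.

\keywords{Quadratic Programming \and MIP Relaxations \and McCormick Envelopes
\and Discretization \and Volume.}
\end{abstract}

\section{Introduction}

In this note, we consider relaxations of $z=xy$ on $[0,1]^2$ that cut the square
into an $n\times m$ grid and use the McCormick envelope~\cite{McCormick} on each
grid piece. Two mixed-integer programming (MIP) relaxations of this kind are the
\emph{normalized multiparametric disaggregation technique} (NMDT) of
Castro~\cite{Castro} and its \emph{doubly discretized} variant (D-NMDT) of Beach
et al.~\cite{PartII}. Both use equally spaced breakpoints. This choice is
justified by \cite[Theorem~1]{PartII}: for fixed $n$ and $m$, uniform spacing
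minimizes the volume of the relaxation, and the minimum is $1/(6nm)$.

The proof in~\cite{PartII} has four steps. It quotes the volume of a single
envelope from Linderoth~\cite{Linderoth}, sets up a quartic program in the $n+m$
side lengths, splits this program into two convex quadratic programs, and solves
these by the KKT conditions. The single envelope is also known to be a
tetrahedron; see Lee, Skipper and Speakman~\cite[Section~1]{LSS}, who record its
volume and recall how the pyramid formula applies to convex hulls of monomials
with zero lower bounds. Uniform grid points for bilinear terms were justified
earlier by Hasan and Karimi~\cite{HasanKarimi}, as we recall in terms of the
maximum error per piece. Speakman and Lee~\cite{SpeakmanLee} choose branching
points for trilinear monomials by minimizing volume.

\medskip\noindent\textbf{Contribution}
We prove \cite[Theorem~1]{PartII} in full, including the value of the minimum,
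by two observations. First, the vertical width of an envelope can be read off from
its four inequalities, and it traces out a pyramid over the grid piece. So we need
no quoted envelope volume, and no convex hull theorem, vertices or determinant to
derive it. Second, only the areas of the pieces matter, and these sum to one. So
the side lengths drop out, and a one-line identity replaces the three programs and
the KKT conditions. The only facts taken for granted are Cavalieri's principle and
the volume of a pyramid.

What we contribute is this shortened argument, and its ingredients are classical.
The gap between the McCormick bounds is a standard object, see
e.g.~\cite{Boland}. Sliding the vertical chords of a convex body down to a plane
is known as Blaschke's shaking. The final identity is the usual one behind the
inequality between the arithmetic and quadratic means.

\medskip\noindent\textbf{Outline}
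Section~\ref{sec:core} fixes the definitions. Section~\ref{sec:theory} contains
the theorem, its complete proof and its consequences.
Appendix~\ref{app:nmdt}, which is used only for Corollary~\ref{cor:nmdt},
identifies the sets described by NMDT and D-NMDT. Numbered references
to~\cite{PartII} are to its first arXiv version.

\section{Core Relaxations}\label{sec:core}

We write $\lrbr{n}\coloneqq\{1,\dots,n\}$, and $\vol$ is the three-dimensional
volume.

\subsection{McCormick Envelopes}

Let $D=[a,b]\times[c,d]$ have side lengths $l_x\coloneqq b-a>0$ and
$l_y\coloneqq d-c>0$. On $D$, the product $xy$ has the affine lower bounds
$f_1,f_2$ and the affine upper bounds $g_1,g_2$ given by
\begin{equation}\label{eq:bounds}
\begin{aligned}
 f_1&\coloneqq ay+cx-ac, &\qquad g_1&\coloneqq by+cx-bc,\\
 f_2&\coloneqq by+dx-bd, &\qquad g_2&\coloneqq ay+dx-ad.
\end{aligned}
\end{equation}
The \emph{McCormick envelope} over $D$ is
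\[
 \M(D)\coloneqq\bigl\{(x,y,z)\in D\times\R:\
 \max\{f_1,f_2\}\le z\le\min\{g_1,g_2\}\bigr\}.
\]

\subsection{Piecewise McCormick Relaxations}

\begin{definition}[\cite{PartII}]
For breakpoints $0=x_0<\dots<x_n=1$ and $0=y_0<\dots<y_m=1$, the
\emph{piecewise McCormick relaxation} of $z=xy$ is
\[
 P\coloneqq\bigcup_{k\in\lrbr{n},\ l\in\lrbr{m}}
 \M\bigl([x_{k-1},x_k]\times[y_{l-1},y_l]\bigr).
\]
Its \emph{average error width} is
$\Eavg(P)\coloneqq\vol\bigl(P\setminus\gra_{[0,1]^2}(xy)\bigr)$, where
$\gra_{[0,1]^2}(xy)$ is the graph of $xy$ over the unit square.
\end{definition}

The graph has volume zero, so $\Eavg(P)=\vol(P)$.

\section{Theoretical Analysis}\label{sec:theory}

We first prove that uniform breakpoints are optimal and then apply this to the two
MIP relaxations.

\subsection{Minimizing the Average Error Width}

\begin{theorem}\label{thm:main}
Let $n,m\ge1$. Every piecewise McCormick relaxation $P$ of $z=xy$ on an
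$n\times m$ grid of $[0,1]^2$ satisfies
\[
 \Eavg(P)\ge\frac{1}{6nm},
\]
with equality if and only if the breakpoints are uniformly spaced.
\end{theorem}

\begin{proof}
Take a grid piece $D=[a,b]\times[c,d]$ with area $A=l_xl_y$. The width of $\M(D)$
above a point $(x,y)\in D$ is the smallest upper bound minus the largest lower
bound. It is therefore the least of the four nonnegative differences
\begin{equation}\label{eq:diff}
\begin{aligned}
 g_1-f_1&=l_x(y-c), &\qquad g_2-f_1&=l_y(x-a),\\
 g_2-f_2&=l_x(d-y), &\qquad g_1-f_2&=l_y(b-x).
\end{aligned}
\end{equation}
These affine functions vanish on the four edges of $D$, one on each, and all equal
$A/2$ at the center of $D$. Hence the region under their minimum is the pyramid
with base $D$ and height $A/2$. By Cavalieri's principle,
$\vol\M(D)=\frac13\cdot A\cdot\frac A2=\frac16A^2$.

Let $A_1,\dots,A_N$ be the areas of the $N=nm$ pieces. Their envelopes meet only
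above grid lines, so the volumes add. Since $\sum_iA_i=1$,
\begin{equation}\label{eq:identity}
 6\,\Eavg(P)=\sum_{i=1}^N A_i^2
 =\frac1N+\sum_{i=1}^N\Bigl(A_i-\frac1N\Bigr)^2\ge\frac1N .
\end{equation}
Equality holds exactly when every piece has area $1/N$. This is true for the
uniform grid. Conversely, it gives each column the area, and thus the width,
$m/N=1/n$, and each row the height $1/m$.\qed
\end{proof}

\begin{remark}[Arbitrary Rectangular Partitions]\label{rem:partitions}
The derivation of~\eqref{eq:identity} does not use that the pieces form a grid.
It holds for every partition of $[0,1]^2$ into $N$ axis-parallel rectangles with
disjoint interiors, such as the leaves of a spatial branching tree. The average
error width of such a partition is at least $1/(6N)$, with equality exactly when
all areas agree.\hfill$\diamond$
\end{remark}

\subsection{Optimality of NMDT and D-NMDT}

In the $(x,y,z)$-space, NMDT of depth $L$ is the piecewise McCormick relaxation
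on the uniform $2^L\times1$ grid, and D-NMDT of depth $L$ is the one on the
uniform $2^L\times2^L$ grid; see Appendix~\ref{app:nmdt}.
Theorem~\ref{thm:main} and Remark~\ref{rem:partitions} thus give the following
result, which contains \cite[Corollaries~1 and~2]{PartII}.

\begin{corollary}\label{cor:nmdt}
For $z=xy$ on $[0,1]^2$ and depth $L\ge0$, NMDT has average error width
$\frac16 2^{-L}$ and D-NMDT has average error width $\frac16 2^{-2L}$. Each is
optimal among all piecewise McCormick relaxations with the same number of
rectangular pieces.
\end{corollary}

These values agree with \cite[Table~1]{PartII} and with the proof of
\cite[Proposition~5]{PartII}. The additional factor $\frac14$ in the statement of
that proposition is a misprint.

\section{Conclusion}

The optimality of uniform breakpoints follows from the four
subtractions~\eqref{eq:diff} and the completed square~\eqref{eq:identity}. The
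latter also gives the exact cost of any other choice: the average error width
exceeds its minimum by one sixth of the sum of the squared deviations of the piece
areas from their mean.

\begin{thebibliography}{8}

\bibitem{PartII}
B.~Beach, R.~Burlacu, A.~B\"armann, L.~Hager, and R.~Hildebrand.
Enhancements of discretization approaches for non-convex mixed-integer
quadratically constrained quadratic programming: Part~II.
\emph{Computational Optimization and Applications}, 87(3):893--934, 2024.
arXiv:2302.01164.

\bibitem{Boland}
N.~Boland, S.~S. Dey, T.~Kalinowski, M.~Molinaro, and F.~Rigterink.
Bounding the gap between the McCormick relaxation and the convex hull for
bilinear functions. \emph{Mathematical Programming}, 162:523--535, 2017.
arXiv:1507.08703.

\bibitem{Castro}
P.~M. Castro.
Normalized multiparametric disaggregation: an efficient relaxation for
mixed-integer bilinear problems.
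\emph{Journal of Global Optimization}, 64:765--784, 2016.

\bibitem{HasanKarimi}
M.~M.~F. Hasan and I.~A. Karimi.
Piecewise linear relaxation of bilinear programs using bivariate partitioning.
\emph{AIChE Journal}, 56(7):1880--1893, 2010.

\bibitem{LSS}
J.~Lee, D.~Skipper, and E.~Speakman.
On the convex hull of the graph of a simple monomial. arXiv:2605.01493, 2026.

\bibitem{Linderoth}
J.~Linderoth.
A simplicial branch-and-bound algorithm for solving quadratically constrained
quadratic programs. \emph{Mathematical Programming}, 103:251--282, 2005.

\bibitem{McCormick}
G.~P. McCormick.
Computability of global solutions to factorable nonconvex programs: Part~I --
Convex underestimating problems.
\emph{Mathematical Programming}, 10:147--175, 1976.

\bibitem{SpeakmanLee}
E.~Speakman and J.~Lee.
On branching-point selection for trilinear monomials in spatial
branch-and-bound: the hull relaxation.
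\emph{Journal of Global Optimization}, 72:129--153, 2018. arXiv:1706.08438.

\end{thebibliography}

\appendix

\section{NMDT and D-NMDT as Piecewise McCormick Relaxations}\label{app:nmdt}

In \cite[Definitions~5 and~8]{PartII}, products with a binary factor are modeled
by McCormick inequalities. These force the auxiliary variable to equal the
product, so we write such products directly. For
$\bm\beta^x,\bm\beta^y\in\{0,1\}^L$, put
$a\coloneqq\sum_{j=1}^L2^{-j}\beta^x_j$ and
$c\coloneqq\sum_{j=1}^L2^{-j}\beta^y_j$. With $l_x=l_y=2^{-L}$ and a parameter
$\lambda\in[0,1]$, D-NMDT reads
\begin{equation}\label{eq:dnmdt}
\begin{aligned}
 &x=a+\Delta_x,\qquad y=c+\Delta_y,\\
 &z=a\bigl(\lambda\Delta_y+(1-\lambda)y\bigr)
   +c\bigl((1-\lambda)\Delta_x+\lambda x\bigr)+\Delta_z,\\
 &(\Delta_x,\Delta_y,\Delta_z)\in\M\bigl([0,l_x]\times[0,l_y]\bigr).
\end{aligned}
\end{equation}
NMDT is the same system with $c=0$ and $l_y=1$.

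Fix the binary variables and let $D=[a,a+l_x]\times[c,c+l_y]$. The second line
of~\eqref{eq:dnmdt} simplifies to
$z=ac+a\Delta_y+c\Delta_x+\Delta_z=f_1+\Delta_z$, with $f_1$ as
in~\eqref{eq:bounds}. The third line says that $(x,y)\in D$ and
\[
 \max\{0,\ l_x\Delta_y+l_y\Delta_x-l_xl_y\}\le\Delta_z
 \le\min\{l_x\Delta_y,\ l_y\Delta_x\}.
\]
Adding $f_1$ to these four bounds gives $f_1$, $f_2$, $g_1$ and $g_2$, in this
order. Hence~\eqref{eq:dnmdt} projects onto $\M(D)$. As the binary variables range
over all values, $D$ ranges over the pieces of the uniform $2^L\times2^L$ grid for
D-NMDT, and of the uniform $2^L\times1$ grid for NMDT.

\end{document}
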